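# Determinisation and Positive Almost-Sure Termination: Sharp Run-Time Tails for Linear Loops with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreuder and Ong transfer linear invariants to a probabilistic program from its determinised version, in which every sample is replaced by its mean. They assume that the probabilistic program has finite expected run-time. We determine how far this assumption can itself be checked on the determinised program. We consider single-path affine loops with a polyhedral guard, a fixed initial state, and additive samples with all moments finite, whose determinised version terminates on all real inputs. If the samples have bounded densities, then the run-time $T$ has finite expectation, but only just. With $d$ variables, $\mathbb E(T\cdot\log\cdots\log T)$ is always finite when there are $\lfloor d/2\rfloor$ logarithms. For $d\ge2$ it can be infinite with one logarithm fewer, even for uniform samples. We prove matching upper and lower bounds on the tail of $T$ in terms of the Jordan form of the update. With a fair coin as the sample, two variables suffice to make $\mathbb E(T)$ infinite.

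## 1 Introduction

An expression whose expectation is preserved by each step of a probabilistic program may have a different expectation when the program stops. The Optional Stopping Theorem (OST) rules this out, usually at the price of a bound on the run-time. Invariant synthesis therefore depends on termination analysis.

Schreuder and Ong [12] reduce the search for linear invariants to a deterministic problem by replacing every sample with its mean. Their Correspondence Theorem carries invariants of this *determinised* program back to the original one. However, it assumes that the original program is positively almost-surely terminating (PAST), that is, has finite expected run-time. The recent extension to polynomial invariants by Schreuder, Winkler, Kovács and Ong [13] likewise takes finiteness of run-time moments as an input.

Termination of a deterministic linear loop on all real inputs is decidable for rational coefficients [15, 2]. So we ask: *if the determinised loop terminates, what follows about the run-time of the probabilistic loop?*

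We answer this for single-path affine loops with a polyhedral guard, a fixed initial state, and additive samples with all moments finite. The answer depends on the number $\nu$ of distinct real eigenvalues greater than $1$ for which the update matrix has a Jordan block of size at least two. Write $L_t(n)$ for the $t$-fold iterated logarithm of $n$.

Our first contribution is a family of slowly terminating loops. For every $\nu\ge1$ and $\varepsilon>0$ we give a loop with $2\nu$ variables, integer coefficients and uniform samples, whose determinised version terminates on all inputs, and for which

$$\mathbb P(T>n)\ \ge\ \frac{c}{n\,L_1(n)\cdots L_{\nu-1}(n)\cdot L_{\nu-1}(n)^{\varepsilon}}.$$

These tails run through the whole Bertrand scale of barely convergent series. In particular, termination of the determinised loop guarantees no moment $\mathbb E(T^{1+\varepsilon})$, and not even $\mathbb E(T\log\cdots\log T)$ for any fixed number of logarithms.

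Our second contribution is that the series nevertheless always converges. If the determinised loop terminates on all inputs and the samples have bounded densities, then for every $q$,

$$\mathbb P(T>n)=O\!\left(\frac{1}{n\,L_1(n)\cdots L_{\nu-1}(n)\cdot L_{\nu}(n)^{q}}\right)\qquad(\nu\ge1).$$

For $\nu=0$ all moments of $T$ are finite, and no densities are needed. The bound is optimal: for $\nu\geq 1$, every tail that it permits is reached, up to a constant factor, by a loop with $2\nu+1$ variables.

For these loops the run-time hypotheses of [12] and [13] can thus be replaced by a decidable property of the determinised loop. We also show that the conclusion $\mathbb E(T)<\infty$ fails for coin flips, branching bodies, multiplicative samples and random initial states.

*Outline.* Sec. 2 collects background. Sec. 3 defines the loops and states the two bounds. Sec. 4 proves the lower bound and Sec. 5 the upper bound. Sec. 6 treats invariants and gives the remaining examples, and Sec. 7 discusses related work. Two lemmas are proved in the Appendix.

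## 2 Optional stopping, linear inequalities, and iterated logarithms

We use the two preconditions of the OST under the names given to them in [12].

**Theorem 1 (Optional Stopping; see [16, 12]).** *Let $\{M_k\}$ be a martingale and $T$ an almost surely finite stopping time. Then $M_T$ is integrable and $\mathbb E(M_T)=\mathbb E(M_0)$ under either of the following conditions.*

- **(PDB)** *$\mathbb E(T)<\infty$, and $\mathbb E[\,|M_{k+1}-M_k|\mid\mathcal F_k]$ is bounded by a constant.*
- **(IUD)** *$\sup_k|M_{k\wedge T}|$ is integrable.*

We need two forms of Farkas' Lemma [14, Ch. 7]. Let $a_i$ be finitely many affine functions on a finite-dimensional affine space.

- **(F1)** If there is no point at which all $a_i$ are positive, then $\sum_i\lambda_ia_i$ is a constant $\le0$ for some $\lambda_i\ge0$, not all zero.
- **(F2)** If the polyhedron $\{\forall i.\ a_i\ge0\}$ is non-empty and an affine function $f$ is non-negative on it, then $f=\beta+\sum_i\lambda_ia_i$ for some $\beta,\lambda_i\ge0$.

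Let $\zeta_1,\zeta_2,\dots$ be i.i.d., centred and non-constant, with all moments finite. The Marcinkiewicz–Zygmund inequality [6] gives $\mathbb E|\zeta_1+\dots+\zeta_k|^q=O(k^{q/2})$ for $q\ge2$. Every finite linear combination $\Delta$ of the $\zeta_j$ satisfies $\mathbb E\Delta^4\le C(\mathbb E\Delta^2)^2$. Hence the Paley–Zygmund inequality [7] gives

$$\mathbb P\big(|\Delta|\ge\tfrac12\sqrt{\operatorname{Var}\Delta}\big)\ge c,\tag{1}$$

where $c>0$ depends only on the law of $\zeta_1$.

Finally, put

$$L_0(n)=\max(1,n),\qquad L_{t+1}(n)=\max(1,\ln L_t(n)),\qquad \Lambda_t(n)=L_0(n)\cdots L_{t-1}(n),$$

with $\Lambda_0=1$. The series $\sum_n 1/(\Lambda_t(n)L_t(n)^q)$ converges if and only if $q>1$.

## 3 Additive loops and their determinisation

**Definition 1 (Additive loop).** An *additive loop* $\Pi$ is a program

$$x:=x_0;\quad\textbf{while }\textstyle\bigwedge_i g_i(x)\rhd_i0\ \textbf{ do }\ x:=Ax+b+Br.$$

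Here $x_0\in\mathbb R^d$ is fixed, the finitely many *guards* $g_i$ are affine, and ${\rhd_i}\in\{>,\ge\}$. The vector $r$ is sampled afresh in each iteration from a fixed distribution. Its coordinates are independent and have all moments finite.

We write $X_k$ for the state after $k$ executions of the body, ignoring the guards. The *run-time* $T$ is the least $k$ such that $X_k$ violates a guard.

**Definition 2.** The *determinised loop* $\Pi^{\det}$ has the same guards and the body $x:=Ax+b+B\,\mathbb E(r)$. It *terminates* if it halts from every $x\in\mathbb R^d$. An eigenvalue of $A$ is *defective* if it has a Jordan block of size at least two. The *depth* $\nu$ of $\Pi$ is the number of distinct defective real eigenvalues greater than $1$.

Clearly $\nu\le\lfloor d/2\rfloor$.

**Theorem 2 (Upper bound).** *Let $\Pi$ be an additive loop of depth $\nu$ such that $\Pi^{\det}$ terminates. Suppose that $\nu=0$, or that every sample has a bounded density. Then for every $q>0$,*

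$$\mathbb P(T>n)=O\!\left(\frac1{\Lambda_\nu(n)\,L_\nu(n)^q}\right)\qquad\text{and}\qquad\mathbb E\big(T\,L_\nu(T)^q\big)<\infty.$$

*In particular, $\Pi$ is PAST.*

**Theorem 3 (Lower bound).** *Let $\nu\ge1$. Each of the following bounds holds, for some $c>0$ and all $n\ge2$, for an additive loop of depth $\nu$ with integer coefficients whose determinised loop terminates.*

*(i) For every $\varepsilon>0$, with $2\nu$ variables and uniform samples,*

$$\mathbb P(T>n)\ge\frac{c}{\Lambda_\nu(n)\,L_{\nu-1}(n)^\varepsilon},\qquad\text{and hence}\qquad\mathbb E\big(T\,L_{\nu-1}(T)^\varepsilon\big)=\infty.$$

*(ii) For every non-increasing $\psi:[1,\infty)\to[0,1]$ with $\psi(u)=O(u^{-q})$ for all $q$, with $2\nu+1$ variables and samples of bounded density,*

$$\mathbb P(T>n)\ge\frac{c\,\psi(L_\nu(n))}{\Lambda_\nu(n)}.$$

Part (i) shows that the number $\lfloor d/2\rfloor$ of logarithms is exact in every dimension $d\ge2$. Part (ii) shows that the tail bound cannot be improved at all. Indeed, if a sequence $p_n\geq 0$ obeys the tail bound of Theorem 2 for all $q$, we can take $\psi(u)$ proportional to $\sup\{p_n\Lambda_\nu(n):L_\nu(n)\ge u\}$.

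## 4 Slowly terminating loops and the lower bound

Fix an integer $\rho\ge5$ and put $\rho_t=2^{\nu-t}\rho$ for $1\le t\le\nu$. Consider the following loop $\Pi_\nu$.

```
x_t := 5ν + 10;  y_t := 1                        (t = 1, ..., ν)
while   x_1 > 0
    and x_2 + y_1 > 0
        ...
    and x_ν + y_1 + ... + y_{ν-1} > 0
    and y_1 + ... + y_ν > 0
do
    r_t ~ uniform(-4, 4)                         (t = 1, ..., ν)
    x_t := ρ_t · (x_t - y_t)
    y_t := ρ_t · (y_t + r_t)
```

It has depth $\nu$. The idea is as follows. The variable $y_1$ grows like $\rho_1^kY_1$ for a random $Y_1$, and the first guard lasts about $1/Y_1$ steps. If $Y_1\approx1/n$, then $y_1$ overwhelms all later guards after about $\log n$ steps. So the remaining variables only have to survive for $\log n$ steps, and they do so by the same mechanism.

*Proof of Theorem 3.* **The determinised loop terminates.** From a state $(x,y)$ it reaches the values $\rho_t^k(x_t-ky_t)$ and $\rho_t^ky_t$ after $k$ steps. If $y=0$, the last guard fails. Otherwise let $t$ be least with $y_t\ne0$. If $y_t<0$, the last guard eventually fails. If $y_t>0$, the $t$-th guard has value $\rho_t^k(x_t-ky_t)$ and eventually fails.

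**The probabilistic run.** Let $r_{t,j}$ be the value of $r_t$ in iteration $j$, and put $Y_t=1+\sum_{j\ge1}\rho_t^{1-j}r_{t,j}$. Then

$$y_t(k)=\rho_t^kY_t+\delta_t(k),\qquad\delta_t(k)=-\sum_{j>k}\rho_t^{k+1-j}r_{t,j}.$$

Since $|\delta_t(k)+r_{t,k+1}|\le4/(\rho-1)\le1$, we have $|\delta_t(k)|\le5$. Moreover $\delta_t(k)\ge0$ whenever $r_{t,k+1}\le-1$. It follows that

$$x_t(k)=\rho_t^k\Big(5\nu+10-\sum_{l<k}\rho_t^{-l}y_t(l)\Big)\ \ge\ \rho_t^k(5\nu+3-kY_t).\tag{2}$$

Let $n_0=n$ and $n_t=\lceil\log_2n_{t-1}\rceil+1$, so that $2\le n_t=O(L_t(n))$. Define the event

$$\mathcal B=\{1/n_{t-1}\le Y_t\le2/n_{t-1}\text{ for }1\le t\le\nu\}.$$

Condition on all samples other than $r_{1,1},\dots,r_{\nu,1}$. Then the $Y_t$ are independent, and each is uniform on an interval of length $8$ that contains $[0,2]$. So the conditional probability of $\mathcal B$ is

$$\prod_{t=1}^\nu\frac1{8n_{t-1}}\ \ge\ \frac{c}{\Lambda_\nu(n)}.\tag{3}$$

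**The first $\nu$ guards hold on $\mathcal B$ for all $k\le n$.** On $\mathcal B$ every $y_u(k)$ is at least $-5$. Consider the $t$-th guard. If $k\le n_{t-1}$, then (2) gives $x_t(k)\ge5\nu+1$, and the guard holds. Otherwise $t\ge2$ and

$$\frac{2^k}k\ge\frac{2^{n_{t-1}}}{n_{t-1}}\ge\frac{2n_{t-2}}{n_{t-1}}\ge\frac{Y_t}{Y_{t-1}}.$$

Hence $\rho_{t-1}^kY_{t-1}\ge k\rho_t^kY_t$. By (2), the guard has value at least $\rho_t^k(5\nu+3)-5(t-1)>0$.

**The last guard, part (i).** It holds at $k=0$. On $\mathcal B$ its value is at least

$$\rho^k/n_{\nu-1}+\textstyle\sum_t\delta_t(k).\tag{4}$$

Let $k^*=\lceil\log_\rho(5\nu\,n_{\nu-1})\rceil$. Then (4) is positive for $k>k^*$. It is also positive for $1\le k\le k^*$ on the event that $r_{t,j}\le-1$ for all $t$ and all $2\le j\le k^*+1$. Since $8/3<e$, this event has probability

$$(3/8)^{\nu k^*}\ge c\,n_{\nu-1}^{-\nu/\ln\rho}.$$

It does not involve the first iteration. So (3) gives the claimed tail bound once $\ln\rho\ge\nu/\varepsilon$. Finally,

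$$\mathbb E\big(T\,L_{\nu-1}(T)^\varepsilon\big)\ge\sum_nL_{\nu-1}(n)^\varepsilon\,\mathbb P(T>n)\ge\sum_{n\ge2}\frac c{\Lambda_\nu(n)}=\infty.$$

**The last guard, part (ii).** Take $\rho=5$. Add a variable $w$ with initial value $0$ and update $w:=w-1+r_0$, where $r_0\ge-1$ is a centred sample. Change the last guard to $w+y_1+\dots+y_\nu>0$. The determinised loop still terminates, because $w\to-\infty$ there.

Suppose that $\mathcal B$ holds and that $r_{0,1}\ge2k^*+5\nu$. Then $w(k)>5\nu-2(k-k^*)$ for $k\ge1$. By (4), the new guard holds for $1\le k\le k^*$. It also holds for $k>k^*$, because there $\rho^k/n_{\nu-1}\ge5^{k-k^*}\ge2(k-k^*)$. We have $2k^*+5\nu\le C_0L_\nu(n)$, where $C_0$ depends only on $\nu$. So (3) gives

$$\mathbb P(T>n)\ge c\,\mathbb P\big(r_0\ge C_0L_\nu(n)\big)/\Lambda_\nu(n).$$

It remains to choose the law of $r_0$. Let $U,U'$ be independent and uniform on $(0,1)$, and let $Z=\sup(\{1\}\cup\{u:\psi(u)\ge U\})$. Then $\mathbb P(Z>u)\le\psi(u)\le\mathbb P(Z\ge u)$ for $u\ge1$, so $Z$ has all moments. Let $r_0$ be the mixture of $C_0Z+U'$ and $-U'$ that has mean zero. Its density is at most $1$, it has all moments, and $\mathbb P(r_0\ge C_0u)\ge c\,\psi(u)$. ∎

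## 5 Bounded densities and the upper bound

We show that the mechanism of Sec. 4 is the only way to run for a long time. Throughout, $C,c,\gamma>0$ and $\theta\in(0,1)$ are constants that depend only on $\Pi$ and may change from line to line.

### 5.1 Separating the expanding directions

We absorb the means of the samples, and any constant samples, into $b$. Let $\xi_k$ be the centred vector drawn in iteration $k$. Then $v\xi_k$ has positive variance for every row vector $v\ne0$.

Next we append a coordinate that is constantly $1$. The states now lie in the hyperplane $H\subset\mathbb R^{d+1}$ where this coordinate is $1$, the guards $g_i$ are linear, and $X_{k+1}=AX_k+B\xi_{k+1}$. The new matrix $A$ has eigenvalue $1$, and its Jordan blocks at other eigenvalues are unchanged. Termination of $\Pi^{\det}$ implies:

**(T)** No $y\in H$ satisfies $g_iA^ky\rhd_i0$ for all $i$ and all large $k$.

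Averaging consecutive states removes all eigenvalues that are not positive. The next lemma goes back to Poincaré [11].

**Lemma 1.** *There is a polynomial $p(z)=\sum_{j=0}^sp_jz^j$ with $p_j\ge0$ and $p(1)=1$ such that $p(A)$ maps into the sum of the generalised eigenspaces $E_\rho$ with $\rho>0$.*

*Proof.* Each eigenvalue $\lambda\notin(0,\infty)$ has a power $\lambda^j$, $j\ge1$, with non-positive real part. So it is a root of $z^{2j}-2\operatorname{Re}(\lambda^j)z^j+|\lambda|^{2j}$, which has non-negative coefficients. Multiply these polynomials, with multiplicities, and normalise. ∎

Put $\bar X_k=\sum_jp_jX_{k+j}$. By convexity,

$$T>k+s\quad\Longrightarrow\quad g_i\bar X_k\rhd_i0\text{ for all }i.\tag{5}$$

Let $z_\rho$ and $B_\rho$ be the $E_\rho$-components of $p(A)X_0$ and $p(A)B$. Let $U_\rho$ be the smallest $A$-invariant subspace containing the columns of $B_\rho$, and put $\mathcal Y_\rho=z_\rho+U_\rho$. Spectral projections are polynomials in $A$, so all vectors in $U_\rho$ have last coordinate $0$. Hence $\sum_\rho\mathcal Y_\rho\subseteq H$. Define

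$$Y_\rho=z_\rho+\sum_{j\ge1}A^{-j}B_\rho\xi_j\in\mathcal Y_\rho\quad(\rho>1),\qquad W_k=A^kz_1+\sum_{j=1}^kA^{k-j}B_1\xi_j,\qquad z_<=\sum_{\rho<1}z_\rho.$$

Negative powers of $A$ are taken on $E_\rho$. The difference $\bar X_k-p(A)X_k$ is a fixed linear function of $\xi_{k+1},\dots,\xi_{k+s}$. Therefore

$$\bar X_k=\sum_{\rho>1}A^kY_\rho+W_k+A^kz_<+S_k,\qquad S_k=\sum_{j\ge1}K_{k-j}\,\xi_j,\tag{6}$$

for fixed matrices $K_t$, $t\in\mathbb Z$. We have $K_t=\sum_{\rho<1}A^tB_\rho$ for $t\ge0$ and $K_t=-\sum_{\rho>1}A^tB_\rho$ for $t<-s$. In particular $\|K_t\|\le C\theta^{|t|}$.

One random variable controls the size of all the noise. Put $\sigma_k=\xi_1+\dots+\xi_k$ and

$$R=1+R'+R'',\qquad R'=\sum_{j\le\nu}|\xi_j|,\qquad R''=\sup_{k>\nu}\frac{|\sigma_k-\sigma_\nu|}{k^{2/3}}.$$

For $q>6$ we have $\mathbb E(R''^{\,q})\le C_q\sum_kk^{-q/6}<\infty$. So $R$ has all moments. Moreover,

$$|\sigma_k|\le Rk^{2/3},\qquad|\xi_k|\le2Rk^{2/3},\qquad|Y_\rho|\le CR,\qquad|W_k|+|S_k|\le CR(k+1)^C.\tag{7}$$

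In particular, all the series above converge almost surely.

### 5.2 Eliminating one eigenvalue at a time

A *family* on an affine space $\mathcal Y$ is a finite collection $P_i(y;k)$, $i\in I$, of polynomials in $k$ whose coefficients are affine functions of $y\in\mathcal Y$. We call $P_i$ *trivial* if it vanishes identically on $\mathcal Y$. Otherwise its *leading coefficient* is its highest coefficient that does not vanish identically on $\mathcal Y$. Put

$$F=\{y\in\mathcal Y:\ P_i(y;k)\ge0\text{ for all }i\text{ and all large }k\},\qquad I^*=\{i:\ P_i(y;\cdot)=0\text{ for all }y\in F\}.$$

The set $F$ is convex. If it is non-empty, averaging gives a point $y^*\in F$ with $P_i(y^*;k)>0$ for all $i\notin I^*$ and all large $k$.

The first of our two auxiliary lemmas is deterministic.

**Lemma 2.** *For every family there are $C,\gamma>0$ with the following property. Let $y\in\mathcal Y$, let $R\ge\max(1,|y|)$, and let $m\ge1$ be an integer. Suppose that $P_i(y;k)\ge-R/k$ for all $i$ and all $1\le k\le m$.*

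*(a) If $F=\emptyset$, then $R\ge m^\gamma/C$.*

*(b) If $F\ne\emptyset$ and $i\in I^*$, then all coefficients of $P_i(y;\cdot)$ have absolute value at most $CRm^{-\gamma}$.*

*(c) If $F\ne\emptyset$ and $P_i$ is non-trivial for some $i\in I^*$, then $|a(y)|\le CR/m$. Here $a$ is the leading coefficient of some member of the family. It is non-constant on $\mathcal Y$ and does not depend on $y$, $R$ or $m$.*

The second lemma handles the part of (6) that does not expand.

**Lemma 3.** *Let $I$ be a set of guards, and consider the family $g_iA^ky$, $i\in I$, on $\mathcal Y_1$. Let $I'\subseteq I$ index its trivial members. Suppose that*

*(a) no $y\in\mathcal Y_1$ makes all leading coefficients of the non-trivial members positive, or*

*(b) $g_iK_t\ne0$ for some $i\in I'$ and $t\in\mathbb Z$.*

*Fix $C$ and $\theta$. There are $\gamma>0$ and events $\mathcal E'_m$, determined by $(\xi_j)_{j>\nu}$, with the following properties for large $m$. We have $\mathbb P(\mathcal E'_m)\le\exp(-m^\gamma)$, and the inequalities*

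$$g_i(W_k+S_k)\ge-CR\theta^k\qquad(i\in I,\ 0\le k\le m)\tag{8}$$

*imply that $R>m^\gamma$ or that $\mathcal E'_m$ occurs.*

We can now describe long runs. No densities are needed here.

**Proposition 1.** *Suppose that $\Pi^{\det}$ terminates. There are $\nu'\le\nu$, distinct numbers $\rho_1,\dots,\rho_{\nu'}>1$, reals $\alpha_t$, non-zero row vectors $v_t$, and events $\mathcal E_n$ determined by $(\xi_j)_{j>\nu}$, such that the following holds for large $n$. We have $\mathbb P(\mathcal E_n)\le\exp(-L_{\nu'}(n)^\gamma)$, and almost surely on $\{T>n\}$:*

*(i) the series $\Phi_t=\alpha_t+\sum_{j\ge1}\rho_t^{-j}v_t\xi_j$ satisfy $|\Phi_t|\le CR/L_{t-1}(n)$ for $1\le t\le\nu'$;*

*(ii) $R>L_{\nu'}(n)^\gamma$, or $\mathcal E_n$ occurs.*

*Proof.* We process the eigenvalues $\rho>1$ in decreasing order. We maintain a set $I$ of guards, a counter $\nu'$, a deterministic horizon $m=m(n)\ge cL_{\nu'}(n)$, and a point $y^*_\rho\in\mathcal Y_\rho$ for each processed $\rho$. Let $\tilde X_k$ be the sum (6) without the terms $A^kY_\rho$ of the processed eigenvalues. The following statements will be preserved.

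- **(I1)** On $\{T>n\}$ we have $g_i\tilde X_k\ge-CR\,2^{-k}$ for $i\in I$ and $0\le k\le m$.
- **(I2)** For $i\in I$, all the sequences $k\mapsto g_iA^ky^*_\rho$ with $\rho$ processed vanish. For $i\notin I$, they do not all vanish, and the non-vanishing one with the largest $\rho$ is eventually positive.
- **(I3)** Claim (i) holds. The numbers $\rho_1,\dots,\rho_{\nu'}$ are distinct processed defective eigenvalues.

Initially $I$ contains all guards, $\nu'=0$ and $m=n-s$. Then (I1) follows from (5).

**Processing $\rho>1$.** Consider the family $P_i(y;k)=\rho^{-k}g_iA^ky$, $i\in I$, on $\mathcal Y_\rho$. By (7), the terms of $\tilde X_k$ other than $A^kY_\rho$ are $O(R\rho^k\theta^k)$. So on $\{T>n\}$, (I1) gives

$$P_i(Y_\rho;k)\ge-CR\theta^k\qquad(i\in I,\ 0\le k\le m).\tag{9}$$

Thus Lemma 2 applies to $Y_\rho$, with $CR$ in place of $R$. If $F=\emptyset$, part (a) proves the proposition with $\mathcal E_n=\emptyset$.

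Otherwise let $y^*_\rho=y^*$ and replace $I$ by $I^*$. This preserves (I2). To preserve (I1), we need a new horizon $m'\le m$ such that, on $\{T>n\}$,

$$|g_iA^kY_\rho|\le CR\,2^{-k}\qquad(i\in I^*,\ 0\le k\le m').\tag{10}$$

There are three cases.

1. *All $P_i$ with $i\in I^*$ are trivial.* Take $m'=m$.

2. *The eigenvalue $\rho$ is not defective.* Then the $P_i$ do not depend on $k$, and $F$ is a polyhedron. For $i\in I^*$, apply (F2) to $-P_i$ and use (9) at $k=m$. This gives $|P_i(Y_\rho)|\le CR\theta^m$. So (10) holds with $m'=\lfloor cm\rfloor$ for small $c$.

3. *Neither of the above holds.* Lemma 2(b) gives $|g_iA^kY_\rho|\le CRm^{-\gamma}(k+1)^d\rho^k$. So (10) holds with $m'=\lfloor c\ln m\rfloor$, and $m'\ge c'L_{\nu'+1}(n)$ for large $n$. Lemma 2(c) gives $|a(Y_\rho)|\le CR/m\le CR/L_{\nu'}(n)$. We put $\rho_{\nu'+1}=\rho$ and $\Phi_{\nu'+1}=a(Y_\rho)$, and increase $\nu'$ by one.

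In case 3 we must check that $a(Y_\rho)$ has the form required in (i). Let $\ell\ne0$ be the linear part of $a$ on $U_\rho$. For $u\in U_\rho$, replacing $u$ by $Au/\rho$ in $\rho^{-k}g_iA^ku$ shifts $k$ by one. This leaves the top coefficient unchanged, so $\ell(Au)=\rho\,\ell(u)$. Hence $a(Y_\rho)=a(z_\rho)+\sum_j\rho^{-j}(\ell B_\rho)\xi_j$. Also $\ell B_\rho\ne0$, since otherwise $\ell$ would vanish on $U_\rho$.

**After the last $\rho>1$.** Since $|A^kz_<|\le C\theta^k$, (I1) now yields (8) on $\{T>n\}$. If hypothesis (a) or (b) of Lemma 3 holds, we are done, after decreasing $\gamma$.

Suppose that neither holds. Then some $y_1^*\in\mathcal Y_1$ makes the leading coefficients positive for all $i\in I\setminus I'$, and $g_iK_t=0$ for all $i\in I'$ and all $t$. Put $y^*=\sum_{\rho\ge1}y^*_\rho+z_<\in H$. By (I2) and the choice of $y_1^*$, we have $g_iA^ky^*>0$ for all $i\notin I'$ and all large $k$. So by (T) there are $i\in I'$ and $k$ for which $g_iA^ky^*\rhd_i0$ fails.

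For this $i$ we have $g_iS_k=0$ and $g_iW_k=0=g_iA^ky_1^*$. Moreover, $g_iA^t\sum_{\rho>1}B_\rho=0$ for all $t<-s$. As $A$ is invertible on $\bigoplus_{\rho>1}E_\rho$, the Cayley–Hamilton theorem extends this to all $t\in\mathbb Z$. So $g_i$ vanishes on every $U_\rho$ with $\rho>1$, and $g_iA^kY_\rho=g_iA^ky^*_\rho$.

By (6), $g_i\bar X_k=g_iA^ky^*$ almost surely. Then (5) gives $T\le k+s$ almost surely, and the proposition holds trivially. ∎

### 5.3 The tail estimate

*Proof of Theorem 2.* Apply Proposition 1 and write $L=L_{\nu'}(n)$. We show that for every $q$,

$$\mathbb P(T>n)=O\big(L^{-q}/\Lambda_{\nu'}(n)\big).\tag{11}$$

If $\nu'=0$, this follows from claim (ii), because $R$ has all moments. So let $\nu'\ge1$, in which case the samples have bounded densities. For $u\ge1$ define

$$\mathcal B(u)=\{|\Phi_t|\le Cu/L_{t-1}(n)\text{ for }1\le t\le\nu'\}.$$

Let $J$ be one of the two blocks $\{1,\dots,\nu\}$ and $\{\nu+1,\dots,2\nu\}$. We claim that every event $\mathcal A$ determined by $(\xi_j)_{j\notin J}$ satisfies

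$$\mathbb P(\mathcal B(u)\cap\mathcal A)\le C\,u^{\nu'}\,\mathbb P(\mathcal A)/\Lambda_{\nu'}(n).\tag{12}$$

To see this, suppose that $\sum_tc_t\rho_t^{-j}v_t=0$ for all $j\in J$. The Vandermonde determinant gives $c_tv_t=0$, hence $c_t=0$, for all $t$. So the linear map from $(\xi_j)_{j\in J}$ to its contribution to $(\Phi_t)_t$ is onto $\mathbb R^{\nu'}$. Choose $\nu'$ scalar samples in the block on which this map is invertible. Given all other samples, $(\Phi_t)_t$ has a density bounded by a constant. This proves (12).

We now split according to the size of $R$. By Proposition 1 and (12) for the first block,

$$\mathbb P(T>n,\ R\le L^\gamma)\le\mathbb P(\mathcal B(L^\gamma)\cap\mathcal E_n)\le C\,L^{\gamma\nu'}e^{-L^\gamma}/\Lambda_{\nu'}(n).$$

For $u\ge3$, the inequality $R>u$ forces $R'>u/3$ or $R''>u/3$. The variable $R'$ does not depend on the second block, and $R''$ does not depend on the first. So (12) gives, for every $q$,

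$$\mathbb P(T>n,\ u<R\le2u)\le C_q\,u^{\nu'-q}/\Lambda_{\nu'}(n).$$

Summing over $u=2^jL^\gamma$, $j\ge0$, proves (11).

If $\nu'=\nu$, then (11) is the claimed tail bound. If $\nu'<\nu$, the claim follows because $\Lambda_\nu L_\nu^q=O(\Lambda_{\nu'}L_{\nu'}^2)$. Finally, $T\,L_\nu(T)^q\le C_q\sum_{n<T}L_\nu(n)^q$. The expectation of the right-hand side is finite by the tail bound with exponent $q+2$. ∎

## 6 Invariants and examples

### 6.1 Invariants without a run-time hypothesis

**Corollary 1.** *Let $\Pi$ be an additive loop such that $\Pi^{\det}$ terminates. Then $\mathbb E(h(X_T,T))=h(x_0,0)$ in each of the following cases.*

*(i) The depth is $0$ or all samples have bounded densities, and $h(x,k)$ is affine with $h(Ax+b+B\,\mathbb E(r),k+1)=h(x,k)$ for all $x$ and $k$.*

*(ii) All eigenvalues of $A$ have modulus at most $1$, and $h$ is a polynomial for which $\{h(X_k,k)\}$ is a martingale.*

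*Proof.* In case (i), the increments of $h(X_k,k)$ are i.i.d. and centred. Theorem 2 gives $\mathbb E(T)<\infty$, so (PDB) holds.

In case (ii) the depth is $0$, so $T$ has all moments. By (7), $|X_k|\le CR(k+1)^C$. Hence $\sup_{k\le T}|h(X_k,k)|$ is bounded by a polynomial in $R$ and $T$, and (IUD) holds. ∎

Part (i) is the Correspondence Theorem for these loops, with every hypothesis on the run-time moved to the determinised side. Part (ii) covers the loops of [13] that have polyhedral guards and a terminating determinisation.

*Remark 1.* The difference bound behind the Correspondence Theorem [12, Lemma 4(ii)] can fail for a probabilistic choice between updates with different linear parts. The betting strategy of [12, Example 3] is a counterexample. We use only the additive case, proved above.

Part (i) does not extend to cubic martingales. Take $\Pi_1$ with $\varepsilon=1/2$, so that $\mathbb E(T^{3/2})=\infty$. Add an independent walk $w$, starting at $0$, with standard normal steps. The martingale $w_k^3-3kw_k$ has absolute mean $ck^{3/2}$ and is independent of $T$. So it is not integrable at termination.

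### 6.2 Example: a fair coin

The density assumption cannot be dropped, even at depth $1$. For an integer $\rho\ge2$, consider the following loop.

```
x := 5ρ;  y := ρ
while x > 0 and y > 0 do
    r ~ uniform on the two points ±(ρ - 1)
    x := ρ · (x - y)
    y := ρ · (y + r)
```

Its determinised loop terminates, as in Sec. 4. The variable $y$ stays at $\rho$ until the first positive sample. From then on $y-\rho$ is positive and grows by a factor of at least $\rho$ per step. Since $\rho^{-k}x(k)=5\rho-\sum_{l<k}\rho^{-l}y(l)$, the run-time is almost surely finite.

The quantity $y+\rho$ grows by a factor of at most $\rho$ per step. So if the first $j$ samples are negative, then $y(l)\le\rho+2\rho^{l+1-j}$ for all $l$. In that case

$$\rho^{-k}x(k)\ge3\rho-2k\rho^{1-j}>0\qquad\text{for }k\le\rho^j.$$

Thus $\mathbb P(T>\rho^j)\ge2^{-j}$, and $\mathbb E(T^{\log_\rho2})=\infty$.

For $\rho=2$ the loop is not PAST. For $\rho=4$, add an independent simple random walk $w$ starting at $0$. Then $w$ is a linear invariant of the determinised loop, but $\mathbb E|w_T|\ge c\,\mathbb E\sqrt T=\infty$. So Corollary 1(i) fails as well.

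### 6.3 Examples outside the class

In each of the following loops the samples are uniform and the determinised loop terminates on all inputs.

*A branching body.* Let $r$ be uniform on $(-1,1)$, and consider

`while x > 0 do { if y > 0 then x := x+2 else x := x-1; y := r }`.

The determinised loop has $y=0$ after one step. In the probabilistic loop $x$ has drift $1/2$. From large $x$, it runs forever with positive probability.

*A multiplicative sample.* Let $r$ be uniform on $(0,5/2)$, and consider

`while x > 0 and y > 0 do { x := x+1-y; y := r·y }`.

In the determinised loop $y$ grows by a factor $5/4$ per step. But $\mathbb E(\ln r)=\ln(5/2)-1<0$, so $\sum_ky(k)$ is almost surely finite. From $y=1$ and large $x$, the loop runs forever with positive probability.

*A random initial state.* Start `while x > 0 and y > 0 do x := x-y` from $x=1$, with $y$ uniform on $(0,1)$. Then $T=\lceil1/y\rceil$ has infinite mean.

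## 7 Related work, conclusions and further directions

The closest work is that of Schreuder and Ong [12], who introduced the determinised counterpart used here, and its continuation [13]. Both leave the run-time to a separate argument. Such arguments are commonly made with ranking supermartingales [3], which also extend to higher moments [8], and which require a certificate for each program.

Results for whole classes of loops include those of Giesl, Giesl and Hark [5] for constant probability programs and of Winkler and Kovács [17] for polynomial random walks. Meyer and Giesl [10] decide PAST on all inputs for a random choice between two commuting diagonalisable linear updates. None of these classes allows additive samples together with an arbitrary update matrix and a polyhedral guard. We know of no earlier result that derives PAST for this class from the determinised loop, or that exhibits the tails of Theorem 3 in it.

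Several ideas in our proofs are borrowed. That only positive eigenvalues matter for termination over the reals is due to Tiwari [15]. Our elimination by order of growth is a quantitative form of arguments in [15] and in Braverman [2]. Describing an explosive autoregression by a random limit such as $Y_\rho$ is classical [1]. Deducing stability of a random system from its mean dynamics is the theme of fluid limits in queueing theory [9].

Dembo, Ding and Yan [4] classify the persistence probabilities of scalar Gaussian autoregressions on a half-line by their characteristic roots. Our lower bound uses the interaction of several guards.

### Conclusion

For additive loops with samples of bounded density, termination of the determinised loop on all real inputs implies finite expected run-time. Theorems 2 and 3 give the exact margin by which it does so. In the worst case, each defective real eigenvalue greater than $1$ costs one more iteration of the logarithm.

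The criterion is sufficient but not necessary. For example, `while -1 < x < 1 do x := r`, with $r$ uniform on $(-2,2)$, is PAST although its determinised loop does not terminate. We have not computed the constants in Theorem 2, which depend on the initial state. Bounding this dependence would be a first step towards nested loops, where the last example of Sec. 6.3 shows that further hypotheses are needed.

## References

1. Anderson, T.W.: On asymptotic distributions of estimates of parameters of stochastic difference equations. Ann. Math. Statist. 30 (1959)
2. Braverman, M.: Termination of integer linear programs. CAV (2006)
3. Chakarov, A., Sankaranarayanan, S.: Probabilistic program analysis with martingales. CAV (2013)
4. Dembo, A., Ding, J., Yan, J.: Persistence versus stability for auto-regressive processes. arXiv:1906.00473
5. Giesl, J., Giesl, P., Hark, M.: Computing expected runtimes for constant probability programs. CADE (2019)
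6. Gut, A.: Probability: A Graduate Course. Springer (2005)
7. Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer (2002)
8. Kura, S., Urabe, N., Hasuo, I.: Tail probabilities for randomized program runtimes via martingales for higher moments. TACAS (2019)
9. Dai, J.G.: On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. Ann. Appl. Probab. 5 (1995)
10. Meyer, É., Giesl, J.: Deciding termination of simple randomized loops. arXiv:2506.18541
11. Poincaré, H.: Sur les équations algébriques. C. R. Acad. Sci. Paris 97 (1883)
12. Schreuder, A., Ong, C.-H.L.: Polynomial probabilistic invariants and the Optional Stopping Theorem. arXiv:1910.12634
13. Schreuder, A., Winkler, L., Kovács, L., Ong, C.-H.L.: Polynomial invariants for probabilistic transition systems with unbounded support. arXiv:2609.02446
14. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
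15. Tiwari, A.: Termination of linear programs. CAV (2004)
16. Williams, D.: Probability with Martingales. Cambridge University Press (1991)
17. Winkler, L., Kovács, L.: Positive almost-sure termination of polynomial random walks. arXiv:2504.19575

## A Supplementary materials for Section 5

### A.1 Proof of Lemma 2

We use induction on $\dim\mathcal Y$. Let $a_i$ be the leading coefficients of the non-trivial $P_i$. Suppose first that they are all positive at some point. That point lies in $F$, so $I^*$ indexes only trivial polynomials, and there is nothing to prove.

Otherwise (F1) gives $\sum_i\lambda_ia_i=-\beta\le0$. Fix an index with $\lambda_i>0$ and call its leading coefficient $a$. All coefficients of $P_i(y;\cdot)$ are $O(R)$. So dividing $P_i(y;m)\ge-R/m$ by the leading power of $m$ gives $a_i(y)\ge-CR/m$ for every non-trivial $P_i$. Consequently

$$\beta\le CR/m\qquad\text{and}\qquad|a(y)|\le CR/m.$$

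All $a_i$ are non-negative on $F$. So if $F\ne\emptyset$, then $\beta=0$ and $a$ vanishes on $F$.

If $\beta>0$, or if $a$ is constant (and hence non-zero), then $F=\emptyset$ and $R\ge m/C$, as required. This covers the case $\dim\mathcal Y=0$.

In the remaining case, $\mathcal Y'=\{a=0\}$ is a hyperplane of $\mathcal Y$ containing $F$, and (c) holds. Let $y'$ be the point of $\mathcal Y'$ nearest to $y$, so that $|y-y'|\le CR/m$. Let $D$ bound the degrees of the $P_i$, and put $m'=\lfloor m^{1/(D+1)}\rfloor$. For $1\le k\le m'$,

$$P_i(y';k)\ge-R/k-CRk^D/m\ge-CR/k.$$

The restriction of the family to $\mathcal Y'$ has the same $F$ and $I^*$. Apply the induction hypothesis to $y'$, $CR$ and $m'$. The coefficients at $y$ and $y'$ differ by $O(R/m)$, so (a) and (b) follow with a smaller $\gamma$. ∎

### A.2 Proof of Lemma 3

**Case (a).** We show that (8) confines an integrated random walk to a band much narrower than its natural scale.

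Let $N=A-\mathrm{Id}$ on $E_1$, so that $g_iA^ky=\sum_l\binom klg_iN^ly$. For $i\in I\setminus I'$, let $e_i$ be the largest $l$ for which $g_iN^l$ does not vanish identically on $\mathcal Y_1$. Then $a_i=g_iN^{e_i}$ is a positive multiple of the leading coefficient. By (F1), $\sum_i\lambda_ia_i$ is a constant $\le0$ on $\mathcal Y_1$, for some $\lambda_i\ge0$ that are not all zero.

Let $\mathcal S$ be the summation operator $(\mathcal Sf)(k)=\sum_{0\le l<k}f(l)$, and put $V_k=z_1+B_1\sigma_k\in\mathcal Y_1$. From $W_{k+1}=W_k+NW_k+B_1\xi_{k+1}$ we get $W=V+N\mathcal SW$. Iterating this identity gives

$$g_iW=\sum_{l\le e_i}\mathcal S^l[g_iN^lV].$$

Put $D=1+\max_ie_i$ and apply the monotone operator $\mathcal S^{D-e_i}$ to (8). On $0\le k\le m$ we estimate all terms except the top one.

- A term with $l<e_i$ is a sum, iterated at most $D-1$ times, of a function of size $O(Rm^{2/3})$. So it is $O(Rm^{D-1/3})$.
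- With $\sigma_j=0$ for $j\le0$, we have $(\mathcal SS)(k)=\sum_tK_t(\sigma_{k-1-t}-\sigma_{-1-t})=O(Rm^{2/3})$. So $\mathcal S^{D-e_i}S=O(Rm^{D-1/3})$.
- The right-hand side of (8) contributes $O(Rm^{D-1})$.

Thus $f_i=\mathcal S^D[a_i(V)]$ satisfies $f_i\ge-CRm^{D-1/3}$ on this range. Also $\sum_i\lambda_if_i\le0$. Fixing $i$ with $\lambda_i>0$, we obtain

$$|f_i(k)|\le CRm^{D-1/3}\qquad(0\le k\le m).\tag{13}$$

Explicitly, with $v=g_iN^{e_i}B_1$,

$$f_i(k)=a_i(z_1)\binom kD+\sum_{j=1}^k\binom{k-j}Dv\xi_j.$$

Suppose that $v=0$. Since $g_iN^{e_i+1}$ vanishes on $U_1$, we have $a_iA=a_i$ there, so $a_i$ vanishes on $U_1$. Hence $a_i(z_1)\ne0$. Then (13) at $k=m$ gives $R\ge cm^{1/3}$, and we take $\mathcal E'_m=\emptyset$.

Suppose that $v\ne0$. Put $u=\lfloor m^{2D/(2D+1)}\rfloor$ and consider the finite difference

$$\Delta(k)=\sum_{l=0}^{D+1}(-1)^{D+1-l}\binom{D+1}lf_i(k+lu).$$

This operation annihilates polynomials of degree at most $D$. So $\Delta(k)$ is a linear combination of the $v\xi_j$ with $k<j\le k+(D+1)u$. For $j>k+Du$, the coefficient of $v\xi_j$ is $\binom{k+(D+1)u-j}D$. Therefore $\operatorname{Var}\Delta(k)\ge cu^{2D+1}\ge cm^{2D}$, and (1) gives $\mathbb P(|\Delta(k)|\ge cm^D)\ge c$.

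Take the points $k=\nu+l(D+1)u$, $l\geq 0$, that satisfy $k+(D+1)u\le m$. There are at least $cm^{1/(2D+1)}$ of them. The corresponding $\Delta(k)$ are independent and are determined by $(\xi_j)_{j>\nu}$. Let $\mathcal E'_m$ be the event that they all have absolute value less than $cm^D$. Then $\mathbb P(\mathcal E'_m)\le\exp(-cm^{1/(2D+1)})$. If $R\le m^{1/6}$, then (13) gives $|\Delta(k)|\le Cm^{D-1/6}$, so $\mathcal E'_m$ occurs for large $m$.

**Case (b).** For $i\in I'$ we have $g_iW_k=0$. So (8) gives $g_iS_k\ge-CR\theta^k$. Put $u=\lfloor\sqrt m\rfloor$, and for $m/2\le k\le m$ define

$$Q_k=\sum_{|j-k|\le u}g_iK_{k-j}\,\xi_j.$$

By (7), $|g_iS_k-Q_k|\le CRm\theta^u$. Hence (8) and $R\le m$ imply $Q_k\ge-o(1)$ as $m\to\infty$, uniformly in $k$.

The $Q_k$ have a common law. As $m\to\infty$, it converges to the law of a centred random variable, which has positive variance because some $g_iK_t\ne0$. So $\mathbb P(Q_k<-c)\ge c$ for some $c>0$ and all large $m$.

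Choose at least $c\sqrt m$ values of $k$ in $[m/2,m]$, spaced $2u+1$ apart. The corresponding $Q_k$ are independent and are determined by $(\xi_j)_{j>\nu}$. Let $\mathcal E'_m$ be the event that none of them is less than $-c$. It has probability at most $\exp(-c'\sqrt m)$, and for large $m$ it occurs whenever (8) holds and $R\le m$.

In both cases the lemma follows for sufficiently small $\gamma$. ∎
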